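# Voronoi model learning over unbounded horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study batch mode reinforcement learning (RL) for deterministic systems with a continuous state space and finitely many actions. Fonteneau and Ernst proved that their Voronoi RL (VRL) algorithm is consistent for each fixed horizon. For unstable systems, error bounds of this kind require a sample that grows exponentially with the horizon. We prove that, for almost every controllable system, the sample need not grow with the horizon at all. If closed-loop VRL is restarted at short intervals, then from almost every initial state in the controllable region its loss per stage tends to zero *uniformly over all horizons*. No noise, hyperbolicity, non-expansiveness or regularity of the value functions is assumed. The assumptions hold for finely sampled mechanical systems with a stable, controllable and reachable rest position. The key result is that, over $T$ stages, a typical initial state is worth only $(\log T)^{O(1)}$ more than the worst state.

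## 1 Problem statement

Let $\mathcal X$ be a compact subset of $\mathbb R^{d_1}\times(\mathbb R/\mathbb Z)^{d_2}$, and let $d=d_1+d_2$. Distances are taken in the maximum norm, and $\mathrm{vol}$ denotes Lebesgue measure. The action space $\mathcal U$ has $m\ge2$ elements. The state evolves according to

$$x_{t+1}=f(x_t,u_t),$$

and step $t$ earns a reward $\rho(x_t,u_t)\in[0,1]$. The function $\rho$ is Lipschitz in the state, with constant $L_\rho\ge1$.

A *word* is a finite, possibly empty, sequence of actions $w=(u_0,\dots,u_{T-1})$. We write $|w|=T$ for its length and $f_w(x)$ for the state it reaches from $x$.

**Definition 1.1 (Returns).** For $x_0\in\mathcal X$,

$$J^w(x_0)=\sum_{t<|w|}\rho(x_t,u_t),\qquad J^*_T(x_0)=\max_{|w|=T}J^w(x_0),\qquad \underline J_T=\min_{x\in\mathcal X}J^*_T(x).$$

Since the system is deterministic, no feedback policy earns more than $J_T^*(x_0)$. Concatenating optimal words gives $\underline J_{T+T'}\ge\underline J_T+\underline J_{T'}$, so Fekete's lemma justifies the next definition.

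**Definition 1.2 (Guaranteed gain).**

$$g=\lim_{T\to\infty}\underline J_T/T=\sup_{T\ge1}\underline J_T/T .$$

The learner sees $f$ and $\rho$ only through a sample

$$\mathcal F_n=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n,\qquad r^l=\rho(x^l,u^l),\quad y^l=f(x^l,u^l),$$

in which every action occurs.

**Definition 1.3 (Sparsity).**

$$\alpha_n=\max_{u\in\mathcal U}\ \sup_{x\in\mathcal X}\ \min_{l:\,u^l=u}\|x-x^l\| .$$

**Definition 1.4 (Uniform consistency).** Let $R_{n,T}(x_0)$ be the return that an algorithm obtains on the true system, given $\mathcal F_n$ and the horizon $T$. The algorithm is *uniformly consistent* at $x_0$ if, for every sequence of samples with $\alpha_n\to0$,

$$\lim_{n\to\infty}\ \sup_{T\ge1}\ \frac{J^*_T(x_0)-R_{n,T}(x_0)}{T}=0. \tag{1}$$

We ask whether (1) can be achieved for unstable systems.

## 2 Model learning–type RL and the horizon

Model learning relies on the premise that a policy which is good for the model is also good for the system. Fonteneau and Ernst [1] established this premise for the Voronoi model when $T$ is fixed. However, a one-step error may be multiplied at every stage by the Lipschitz constant $L$ of the dynamics. Quantitative bounds therefore contain a factor of order $L^T$ [2], or require a discount factor smaller than $1/L$ [3].

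Other analyses assume Lipschitz value functions [4], whose constants may themselves be of order $L^T$. Long-run guarantees are available when the transition probabilities are continuous in total variation [5], which excludes our systems. Shortening the planning horizon is a known protection against model error [6, 7], but one must then show that the shorter horizon loses little.

This last point is difficult even when $f$ is known. Receding horizon control is near-optimal under turnpike and controllability conditions [8]. The limit of $J_T^*/T$ exists under non-expansiveness or related compactness conditions [9, 10]. In a finite Markov decision process, finite diameter suffices [11]: from any state, one can walk to the start of a good trajectory and then follow it.

That argument fails here. Following a trajectory for $T$ stages may require reaching its start with precision $L^{-T}$. Since only $m^t$ points can be reached in $t$ steps, this generally takes a time proportional to $T$.

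We show that, in almost every system, a much coarser ability to steer is enough. To our knowledge, this gives the first guarantee of the form (1), and the first existence theorem for the long-run value, for a general class of unstable deterministic systems with finitely many actions. The probabilistic tool is the satisfiability coding lemma of Paturi, Pudlák and Zane [12], which we adapt to continuous variables.

## 3 The restarted Voronoi Reinforcement Learning algorithm

We use the model of [1]. Given $(x,u)$, let $l$ minimize $\|x-x^l\|$ among the indices with $u^l=u$, and set

$$\tilde f(x,u)=y^l,\qquad\tilde\rho(x,u)=r^l.$$

The pairs $(x,u)$ that share an index $l$ form a Voronoi cell. All ties are broken by a fixed rule.

**Definition 3.1 (Approximated state-action value functions).** Set $\tilde Q_0=0$ and

$$\tilde Q_h(x,u)=\tilde\rho(x,u)+\max_{u'}\tilde Q_{h-1}\big(\tilde f(x,u),u'\big).$$

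### 3.1 Open-loop formulation

Open-loop VRL applies a word of length $T$ that is optimal for the model. This is the formulation analyzed in [1]. Example 4.12 shows that it is not uniformly consistent.

### 3.2 Closed-loop formulation with restarts

We run the closed-loop formulation of [1] on consecutive blocks of $k$ stages.

> **Algorithm 1** Restarted VRL.
>
> **Inputs:** a sample $\mathcal F_n$, a horizon $T$ and a block length $k$.
>
> **Initialization:** compute $\tilde Q_1,\dots,\tilde Q_k$ on each Voronoi cell. Cut the $T$ stages into blocks of length $k$, the last one possibly shorter.
>
> **At stage $t$:** observe $x_t$ and apply an action maximizing $\tilde Q_h(x_t,\cdot)$, where $h\ge1$ is the number of stages left in the current block.

We take $k_n=\big\lceil\sqrt{\log(1/\alpha_n)}\,\big\rceil$ once $\alpha_n<1$. This choice requires no knowledge of the system. The proof uses only that $k_n\to\infty$ and $\alpha_nL^{k_n}\to0$.

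## 4 Theoretical analysis of the restarted VRL algorithm

**Assumption 4.1 (Lipschitz, non-degenerate dynamics).** Each $f_u$ is Lipschitz and maps $\mathcal X$ into its interior. There are $c_0,r_0>0$ such that

$$\|f_u(x)-f_u(x')\|\ge c_0\|x-x'\|\quad\text{whenever }\|x-x'\|\le r_0 .$$

The two Lipschitz conditions are automatic when $f$ comes from sampling a smooth differential equation.

**Assumption 4.2 (Controllability on $\Omega$).** The Borel set $\Omega\subset\mathcal X$ has positive volume, and there are integers $D,\ell_0\ge1$ with the following properties.

- **(a)** For $0<\epsilon<1/2$, every $x\in\mathcal X$ can be steered to within $\epsilon$ of any $y\in\Omega$ in at most $D(\log(1/\epsilon))^D$ steps.
- **(b)** Every $y\in\Omega$ lies in $f_w(\Omega)$ for at least two words $w$ of length $\ell_0$.
- **(c)** For every Borel set $E\subset\Omega$,
$$\sum_{|w|=\ell_0}\mathrm{vol}\big(\Omega\cap f_w^{-1}(E)\big)\ge2\,\mathrm{vol}(E).$$

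Condition (a) is an analogue of finite diameter. Conditions (b) and (c) ask for some redundancy in the ways of reaching $\Omega$, and (c) follows from (b) if the maps involved do not increase volume. Adding arbitrary actions preserves all three conditions. Section 4.2 gives a concrete sufficient condition.

We now define "almost every system", in the spirit of prevalence [13]. For $j\ge2$, a *box of level $j$* is a half-open dyadic cube $Q$ of side $h_j=2^{-j}$ that meets $\mathcal X$. Let $\varphi_Q$ be a bump function with values in $[0,1]$, equal to $1$ on $Q$ and to $0$ at distance at least $h_j$ from $Q$. All these bumps are rescaled translates of one smooth function.

**Definition 4.3 (Random perturbation).** Fix a system $f^0$ satisfying Assumption 4.1, an integer $s\ge2$, and any sufficiently small $\sigma\in(0,1)$. Put $\sigma_j=\sigma h_j^s$ and

$$f(x,u)=f^0(x,u)+\sum_{j\ge2}\ \sum_{Q\text{ of level }j}\sigma_j\,\theta_{Q,u}\,\varphi_Q(x), \tag{2}$$

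where the *coefficients* $\theta_{Q,u}$ are independent and uniform on $[-1,1]^d$.

The perturbation has $C^{s-1}$ norm $O(\sigma)$, so it can be arbitrarily small and have any finite degree of smoothness. It is drawn once, and the resulting system is deterministic and time-invariant.

For small $\sigma$, every realization satisfies Assumption 4.1 with common constants. Covering $\mathcal X$ by finitely many sets of diameter at most $r_0$, we obtain a constant $L\ge m$ such that, in every realization, each $f_u$ is $L$-Lipschitz and

$$\mathrm{vol}(f_u(E))\le L\,\mathrm{vol}(E),\qquad \mathrm{vol}(f_u^{-1}(E))\le L\,\mathrm{vol}(E). \tag{3}$$

### 4.1 Uniform consistency of the restarted VRL algorithm

**Theorem 4.4 (Uniform consistency).** *Almost surely, the system (2) has the following property. If it satisfies Assumption 4.2 on a set $\Omega$, then for almost every $x_0\in\Omega$ and every Lipschitz reward function:*

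1. *$J_T^*(x_0)/T$ converges to $g$;*
2. *restarted VRL is uniformly consistent at $x_0$.*

The samples are arbitrary and may depend on the system. The theorem rests on the following estimate.

**Theorem 4.5 (Typical and worst initial states).** *Fix a Lipschitz reward function. Almost surely, if the system (2) satisfies Assumption 4.2 on $\Omega$, there is $\beta>0$ such that, for all large $T$,*

$$\mathrm{vol}\big\{y\in\Omega:\ J^*_T(y)>\underline J_T+(\log T)^\beta\big\}<T^{-2}. \tag{4}$$

The idea is as follows. Suppose that a state $x$ is much worse than a non-negligible part of $\Omega$. We find many coefficients, each of which, if redrawn, has some chance of connecting $x$ to a good trajectory. The coding lemma shows that it is very unlikely for $x$ to be bad while so many such repairs exist. The probability is small enough to sum over an exponentially fine net of states.

We first fix some terminology and prove five lemmas. A step $(x,u)$ *uses* the coefficient $\theta_{Q,u}$ if $\varphi_Q(x)\ne0$. It uses at most $3^d$ coefficients of each level. Its *own coefficient* at level $j$ is the one with $x\in Q$. Three facts follow from (2).

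- **(F1)** A step that uses the own level-$j$ coefficient of $(x,u)$ has action $u$, and its state is within $2h_j$ of $x$.
- **(F2)** A trajectory that does not use a coefficient is unchanged when that coefficient changes.
- **(F3)** If the own level-$j$ coefficient of $(x,u)$ is redrawn, the new value of $f_u(x)$ is uniform on a cube of side $2\sigma_j$ that contains the old value.

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 4.6 (Return on one block).** *On a block of length $h\le k$ starting at $x$, Algorithm 1 earns at least $J_h^*(x)-8L_\rho\alpha_nL^k$.*

**Proof.** Apply the same word from the same state in the system and in the model. The distance $e_t$ between the two states satisfies $e_0=0$ and $e_{t+1}\le L(e_t+\alpha_n)$. Hence $e_t+\alpha_n\le2\alpha_nL^t$.

The rewards at time $t$ differ by at most $L_\rho(e_t+\alpha_n)$, so the returns over $i$ stages differ by at most $2L_\rho\alpha_nL^i$. Maximizing over words with a given first action yields

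$$\big|\tilde Q_i(x,u)-\rho(x,u)-J^*_{i-1}(f_u(x))\big|\le2L_\rho\alpha_nL^i.$$

A greedy action with $i$ stages left therefore loses at most $4L_\rho\alpha_nL^i$. Summing over $i\le h$ gives the result. ∎

The next lemma is related in spirit to the recurrence estimates for prevalent maps in [14]. Its proof is much shorter because it concerns only most starting points.

**Lemma 4.7 (Separation of trajectories).** *There is a non-random integer $A\ge1$ with the following property. Let $N_\ell$ be the set of $x\in\mathcal X$ for which two distinct words $w,w'$ of length at most $\ell$ satisfy*

$$\|f_w(x)-f_{w'}(x)\|\le\exp(-\ell^A).$$

*Almost surely, $\mathrm{vol}(N_\ell)\le e^{-\ell^2}$ for all large $\ell$.*

**Proof.** Let $Z(t,\eta)$ be the set of $x$ from which two distinct words of length at most $t$ end within $\eta$ of each other. Put $\pi(t,\eta)=\mathbb E\,\mathrm{vol}(Z(t,\eta))$, so that $\pi(0,\eta)=0$. We claim that, for $t'=t+1+\lfloor t/2\rfloor$ and $\eta\le4h_j$,

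$$\pi(t',\eta)\le C^{t'}\big[\pi(t,4h_j)+(\eta/\sigma_j)^d\big]. \tag{5}$$

Call a pair of distinct words *reduced* if one is empty or their first letters differ. Let $x\notin Z(t,4h_j)$, and suppose that a reduced pair with $|w'|\le|w|\le t'$ ends within $\eta$. Then $|w|>t$.

Consider the own level-$j$ coefficients of steps $0,\dots,t$ of $w$. Distinct words of length at most $t$ lead to states more than $4h_j$ apart, and the first actions of $w$ and $w'$ differ if both exist. By (F1), no other step taken at a time at most $t$, on either trajectory, uses one of these coefficients. The two trajectories have at most $2\lfloor t/2\rfloor\le t$ later steps in total, and each of them uses at most one of these $t+1$ coefficients. So some step $i$ of $w$ has an own coefficient that no other step of either trajectory uses.

Now fix $x,w,w',i$. We bound the probability that step $i$ has this property and that the endpoints are within $\eta$. Let $u$ be the action of step $i$, and let $v$ be the part of $w$ after it. For a box $Q$ of level $j$, let $\mathcal C_Q$ be the event that

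- the state $x_i$ lies in $Q$, and
- neither the first $i$ steps of $w$ nor any step of $w'$ uses $\theta_{Q,u}$.

These events are disjoint. By (F2), the other coefficients determine whether $\mathcal C_Q$ occurs, and on $\mathcal C_Q$ they determine $x_i$ and $z=f_{w'}(x)$.

Let $\bar f$ be the system with $\theta_{Q,u}$ set to zero. If the steps of $v$ do not use $\theta_{Q,u}$ and end within $\eta$ of $z$, then $f_u(x_i)$ lies in the preimage under $\bar f_v$ of the ball of radius $\eta$ around $z$. By (3) and (F3), this has conditional probability at most $L^{t'}(\eta/\sigma_j)^d$.

Sum over $Q,w,w',i$ and integrate over $x$. This proves the bound (5) for reduced pairs. A general pair is a reduced pair preceded by a common prefix. By (3), allowing all prefixes multiplies the volume by at most $\sum_{i\le t'}(mL)^i$. This proves (5).

Finally, set $t_0=0$ and $j_0=\ell^3$, and define

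$$t_{i+1}=t_i+1+\lfloor t_i/2\rfloor,\qquad j_{i+1}=(s+1)j_i .$$

Since $t_{i+1}+1\ge\frac32(t_i+1)$, the first index $q$ with $t_q\ge\ell$ is $O(\log\ell)$, and $\sum_{i\le q}t_i=O(\ell)$. Also

$$4h_{j_{i+1}}/\sigma_{j_i}\le(4/\sigma)2^{-\ell^3}.$$

Iterating (5) gives $\pi(\ell,4h_{j_q})\le C^\ell2^{-\ell^3}$. For a suitable $A$ we have $j_q\le\ell^A$, and hence $\exp(-\ell^A)\le4h_{j_q}$. Markov's inequality and the Borel–Cantelli lemma complete the proof. ∎

In (F3), the old value may lie at a corner of the cube. The next lemma handles this possibility.

**Lemma 4.8 (Density in nearby cubes).** *There is $c_1>0$, depending only on $\mathcal X$, with the following property. Let $0<\delta<1$ and $0<b<1/8$, and let $E\subset\mathcal X$ be a Borel set with $\mathrm{vol}(E)\ge\delta$. Then there is a Borel set $E'\subset E$ with $\mathrm{vol}(E')\ge\delta/2$ such that every axis-parallel cube of side $2b$ within distance $c_1\delta b$ of a point of $E'$ has at least a fraction $c_1\delta^{d+1}$ of its volume in $E$.*

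**Proof.** Let $K=\lceil C_1/\delta\rceil$, where $C_1$ is a large constant. Let $\kappa$ be the largest power of $1/2$ with $(K+1)\kappa\le b$. Call a box $R$ of side $\kappa$ *heavy* if $\mathrm{vol}(E\cap R)\ge c\delta\kappa^d$. For small $c$, the other boxes contain at most a volume $\delta/4$ of $E$.

For $e\in\{-1,1\}^d$, call a heavy box $R$ *$e$-isolated* if none of the boxes $R+i\kappa e$, $2\le i\le K$, is heavy. Among $K$ consecutive boxes in direction $e$, at most two are $e$-isolated. The translates by $i\kappa e$, $0\le i<K$, of the union of the $e$-isolated boxes therefore cover each point at most twice. They lie in a fixed bounded set, so this union has volume at most $C/K$. For large $C_1$, the total over all $e$ is at most $\delta/4$.

Let $E'$ be the part of $E$ in the heavy boxes that are not $e$-isolated for any $e$. Then $\mathrm{vol}(E')\ge\delta/2$.

Let $y\in E'$ lie in the box $R$, and consider a cube of side $2b$ whose centre $z$ satisfies $\|y-z\|\le b+\kappa$. Choose $e$ according to the signs of the coordinates of $z-y$. Every point of $R+i\kappa e$, $2\le i\le K$, is obtained from $y$ by moving each coordinate in direction $e$ by an amount between $\kappa$ and $b$. All these boxes therefore lie in the cube, and one of them is heavy. Since $\kappa\ge c\delta b$, the result follows. ∎

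**Lemma 4.9 (Coding lemma, after [12]).** *Let $\theta=(\theta_i)$ be a finite family of independent random variables. Let $\mathcal A=\bigcup_S\mathcal A_S$, where $S$ ranges over non-empty index sets of size at most $W$, and $\mathcal A_S$ depends only on $(\theta_i)_{i\in S}$. Let $p_i(\theta)$ be the probability that $\mathcal A$ occurs after $\theta_i$ alone is redrawn. Then, for every $z>0$,*

$$\mathbb P\Big(\mathcal A\text{ fails and }\sum_ip_i\ge z\Big)\le e^{-z/W}.$$

**Proof.** Fix an ordering of the indices. Let $\mathcal B_i$ be the union of the events $\mathcal A_S$ for which $i$ is the last element of $S$. Let $q_i$ be the conditional probability of $\mathcal B_i$ given the variables that precede $i$. Since $(1-q_i)e^{q_i}\le1$, integrating the variables from last to first gives

$$\mathbb E\big[\mathbf 1_{\mathcal A^c}\,e^{\sum_iq_i}\big]=\mathbb E\prod_i\mathbf 1_{\mathcal B_i^c}\,e^{q_i}\le1 .$$

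Now choose the ordering uniformly at random, and fix $\theta\notin\mathcal A$. Suppose that replacing $\theta_i$ by a value $\theta_i'$ makes some $\mathcal A_S$ occur. Then $i\in S$. With probability at least $1/W$, the index $i$ is last in $S$, in which case $\theta_i'$ is counted in $q_i(\theta)$. The average of $q_i(\theta)$ over orderings is therefore at least $p_i(\theta)/W$.

Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal A^c}\exp(\sum_ip_i/W)]\le1$, and Markov's inequality finishes the proof. ∎

For a horizon $T$, we now set

$$\ell=\lceil(\log T)^2\rceil,\qquad j=\ell^{A+1}. \tag{6}$$

Enumerate the coefficients of level $j$ as $(\theta_i)$. Let $p_i(x,T',r)$ be the probability that $J^*_{T'}(x)\ge r$ after $\theta_i$ alone is redrawn.

**Lemma 4.10 (Many ways to join a good trajectory).** *Fix a realization of (2) that satisfies Assumption 4.2 and the conclusion of Lemma 4.7. There is $\beta_0>0$ such that the following holds for all large $T$, with $T'=T+\lceil(\log T)^{\beta_0}\rceil$. If the set*

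$$G=\{y\in\Omega:J_T^*(y)\ge r\}$$

*has volume at least $T^{-2}$, then $\sum_ip_i(x,T',r)\ge T^3$ for every $x\in\mathcal X$.*

**Proof.** Constants may depend on the realization, but not on $T$, $r$ or $x$. Put

$$\eta=\exp(-\ell^A),\qquad\eta'=\eta L^{-\ell}/2 .$$

By (6), for large $T$,

$$4h_j<\eta/2,\qquad 2Lh_j+2\sigma_j\le\eta'. \tag{7}$$

*Step 1: good trajectories that never return to their start.* Let $n_1=\lceil\log_2(T+2)\rceil$ and $\ell_1=n_1\ell_0$. Then $\ell_1=O(\log T)$, so $\ell_1\le\ell$ for large $T$.

Let $E$ be the set of points $z\in\Omega$ from which some word of length $\ell_1+T$ earns at least $r$ and keeps all states at positive times farther than $\eta'$ from $z$. We show that $E$ is not too small.

Remove from $G$ the images of $N_\ell$ under all words of length $\ell_1$. By (3), this removes a volume at most $L^{2\ell_1}e^{-\ell^2}\le T^{-2}/2$. Let $y$ be a remaining point.

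Iterating Assumption 4.2(b) gives at least $T+2$ distinct words $w$ of length $\ell_1$, and points $z_w\in\Omega$, with $f_w(z_w)=y$. No $z_w$ lies in $N_\ell$. For two of these words $w\ne w'$, it follows that

$$\eta<\|f_{w'}(z_w)-f_w(z_w)\|=\|f_{w'}(z_w)-f_{w'}(z_{w'})\|\le L^\ell\|z_w-z_{w'}\| .$$

The points $z_w$ are thus more than $2\eta'$ apart. An optimal $T$-stage trajectory from $y$ has $T+1$ states, so some $z_w$ is farther than $\eta'$ from all of them. Since $z_w\notin N_\ell$, the trajectory from $z_w$ to $y$ does not come back within $\eta$ of $z_w$ either. Rewards are non-negative, so $z_w\in E$.

The images of $E$ under words of length $\ell_1$ therefore cover a volume at least $T^{-2}/2$. By (3), there is a constant $C_2$ such that

$$\mathrm{vol}(E)\ge\tfrac12T^{-2}L^{-2\ell_1}\ge T^{-C_2}=:\delta .$$

Let $E'\subset E$ be given by Lemma 4.8 with $b=\sigma_j$.

*Step 2: one point with many routes into $E'$.* Let $n_2=\lfloor\ell/\ell_0\rfloor$ and $\ell_2=n_2\ell_0$. Iterating Assumption 4.2(c) gives

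$$\int_\Omega\#\{w:|w|=\ell_2,\ f_w(a)\in E'\}\,da\ \ge\ 2^{n_2}\delta/2 .$$

The right-hand side grows faster than any power of $T$, while $N_\ell$ contributes at most $m^\ell e^{-\ell^2}\le1$. Hence there are a point $a\in\Omega\setminus N_\ell$ and a set $\mathcal W$ of at least $c\,2^{n_2}\delta$ words of length $\ell_2$ such that $f_w(a)\in E'$ for all $w\in\mathcal W$.

*Step 3: steering.* By Assumption 4.2(a), a word $v$ of length $\tau\le Cj^D$ takes $x$ to a point $a'$ with $\|a'-a\|\le\sigma_j^2$. For large $T$, every word $w$ of length at most $\ell$ then satisfies

$$\|f_w(a')-f_w(a)\|\le L^\ell\sigma_j^2\le\min(\eta/4,\ c_1\delta\sigma_j). \tag{8}$$

In particular, distinct words of length at most $\ell$ lead from $a'$ to states more than $\eta/2>4h_j$ apart.

For $w\in\mathcal W$, let $\theta_{i(w)}$ be the own level-$j$ coefficient of the last step of $w$, started from $a'$. This separation and (F1) show that:

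- the indices $i(w)$ are distinct;
- no earlier step of $w$ uses $\theta_{i(w)}$;
- each step of $v$ uses at most one of these coefficients.

Discard from $\mathcal W$ the words whose coefficient is used by $v$. There are at most $\tau$ of them.

*Step 4: redrawing one coefficient.* Let $w$ be a remaining word, with last step $(z,u)$, and redraw $\theta_{i(w)}$. By (F2), the trajectory from $x$ to $z$ is unchanged. By (F3), the next state $y'$ is uniform on a cube of side $2\sigma_j$ containing the old value $f_u(z)=f_w(a')$. By (8) and Lemma 4.8, we have $y'\in E$ with probability at least $c_1\delta^{d+1}$.

Suppose that $y'\in E$, and consider the trajectory of the *original* system that witnesses this. If one of its steps used $\theta_{i(w)}$, then by (F1) the following state would be within $2Lh_j$ of the old value $f_u(z)$. By (7), it would be within $\eta'$ of $y'$, contrary to the definition of $E$. So this trajectory does not use $\theta_{i(w)}$, and by (F2) it is also a trajectory of the modified system.

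In the modified system, $x$ therefore earns at least $r$ within $\tau+\ell_2+\ell_1+T$ stages. This is at most $T'$ for a suitable $\beta_0$. Consequently,

$$\sum_ip_i(x,T',r)\ \ge\ \big(c\,2^{n_2}\delta-\tau\big)\,c_1\delta^{d+1}\ \ge\ T^3$$

for large $T$. ∎

**Proof of Theorem 4.5.** In every realization, $J_T^*$ is Lipschitz with constant $L_\rho L^T$. Choose a non-random $(L_\rho L^T)^{-1}$-net $\mathcal X_T\subset\mathcal X$ with at most $CL^{dT}$ points.

Fix $x\in\mathcal X_T$ and integers $T'\in[T,2T]$ and $r\in[0,T]$. Condition on all coefficients outside the level $j$ defined in (6). For a set $S$ of level-$j$ indices, let $\mathcal A_S$ be the event that some word of length $T'$ earns at least $r$ from $x$ while using, at level $j$, only coefficients in $S$.

By (F2), $\mathcal A_S$ depends only on these coefficients. The event $\{J^*_{T'}(x)\ge r\}$ is the union of the $\mathcal A_S$ with $1\le|S|\le2\cdot3^dT$. Lemma 4.9 gives

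$$\mathbb P\Big(J^*_{T'}(x)<r\ \text{ and }\ \sum_ip_i(x,T',r)\ge T^3\Big)\le\exp\Big(-\frac{T^2}{2\cdot3^d}\Big). \tag{9}$$

These bounds are summable over $x$, $T'$, $r$ and $T$. Almost surely, none of the events in (9) occurs for large $T$, and the conclusion of Lemma 4.7 holds.

Fix such a realization and suppose that it satisfies Assumption 4.2. Let $T$ be large, and take $T'\le2T$ as in Lemma 4.10. Let $r\in[0,T]$ be an integer with

$$\mathrm{vol}\{y\in\Omega:J_T^*(y)\ge r\}\ge T^{-2}.$$

Since the events in (9) do not occur, Lemma 4.10 forces $J^*_{T'}(x)\ge r$ for all $x\in\mathcal X_T$. Removing the last $T'-T$ stages loses at most $T'-T$, and passing from the net to $\mathcal X$ loses at most $1$. Thus

$$r\le\underline J_T+(T'-T)+1 .$$

The integer $r=\lfloor\underline J_T+(T'-T)+2\rfloor$ violates this inequality, so its superlevel set in $\Omega$ has volume less than $T^{-2}$. (That set is empty if $r>T$.) This proves (4) with $\beta=\beta_0+1$. ∎

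**Proof of Theorem 4.4.** Apply Theorem 4.5 to a countable family of Lipschitz rewards that is dense for the uniform norm. By (4) and the Borel–Cantelli lemma, almost every $x_0\in\Omega$ satisfies

$$\big(J_T^*(x_0)-\underline J_T\big)/T\longrightarrow0 \tag{10}$$

for every reward in this family. Changing the reward by at most $\epsilon$ changes both $J_T^*(x_0)/T$ and $\underline J_T/T$ by at most $\epsilon$. So (10) holds for every Lipschitz reward, which proves the first assertion.

For the second assertion, write $k=k_n$ and set

$$\epsilon_n=8L_\rho\alpha_nL^{k},\qquad\Gamma_k=\max_{1\le h\le k}\,(hg-\underline J_h).$$

Then $\epsilon_n\to0$, and $\Gamma_k/k\to0$ by Definition 1.2.

If $T\le k$, Lemma 4.6 bounds the total loss by $\epsilon_n$. If $T>k$, there are at most $2T/k$ blocks. By Lemma 4.6, a block of length $h$ earns at least $hg-\Gamma_k-\epsilon_n$, wherever it starts. Therefore

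$$\sup_{T\ge1}\frac{J_T^*(x_0)-R_{n,T}(x_0)}T\ \le\ \epsilon_n+\frac{2(\Gamma_k+\epsilon_n)}k+\sup_{T>k}\Big|\frac{J_T^*(x_0)}T-g\Big| . \tag{11}$$

All three terms tend to zero. ∎

Theorem 4.4 extends to almost every state that can be reached from $\Omega$. Indeed, $\underline J_T\le J_T^*(f_w(x))\le J_T^*(x)+|w|$, and each $f_w$ maps null sets to null sets.

The Voronoi structure enters only through the one-step error in Lemma 4.6. The theorem therefore holds for any model learning method whose dynamics and rewards converge uniformly, with that uniform error in place of $\alpha_n$.

### 4.2 Systems with a controllable rest position

Let $(F_u)_{u\in\mathcal U}$ be $C^2$ vector fields whose flows map $\mathcal X$ into its interior at positive times. A *relaxed control* is a time-dependent convex combination of these fields.

**Proposition 4.11 (Sampled differential equations).** *Suppose that a convex combination $\bar F$ with positive weights has an equilibrium $\bar x$ in the interior of $\mathcal X$, and let $H$ be its Jacobian matrix there. Assume that:*

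- *all eigenvalues of $H$ have negative real part;*
- *the vectors $H^iF_u(\bar x)$, for $0\le i<d$ and $u\in\mathcal U$, span $\mathbb R^d$;*
- *relaxed controls can drive every state arbitrarily close to $\bar x$.*

*Then there is a neighbourhood $\Omega$ of $\bar x$ such that, for every sufficiently small sampling period $\Delta t$, the sampled system and all its sufficiently small Lipschitz perturbations satisfy Assumptions 4.1 and 4.2.*

**Proof.** Assumption 4.1 holds because flow maps are diffeomorphisms. For Assumption 4.2 we use a covering argument familiar from iterated function systems [15].

Choose a norm adapted to $H$ and a small closed ball $B\subset\mathcal X$ around $\bar x$. For relaxed controls on $[0,1]$ uniformly close to the weights of $\bar F$, the time-one map $\Phi$ is a strict contraction of $B$ into its interior.

The spanning condition says that the linearization is controllable. By the linear test for local controllability [16], the endpoints $\Phi(\bar x)$ of these controls fill a neighbourhood of $\bar x$. Let $\Omega\subset B$ be an open ball around $\bar x$ whose closure lies in this neighbourhood. The open sets $\Phi(\Omega)$ cover $\overline\Omega$, so finitely many of them, say $\Phi_1(\Omega),\dots,\Phi_N(\Omega)$, already do.

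As $\Delta t\to0$, each relaxed control is a weak limit of switching controls that are constant on the sampling intervals. The corresponding flows and their variational equations converge. Each $\Phi_i$ is thus a $C^1$ limit of maps $f_w$ with $|w|=\ell_0:=\lfloor1/\Delta t\rfloor$. This remains true if the last letter of $w$ is changed.

The contraction and covering properties persist under small Lipschitz perturbations. For small $\Delta t$, and for all systems close to the sampled one, we therefore have words of length $\ell_0$ that contract $B$ into itself by a factor $\lambda<1$ and whose images of $\Omega$ cover $\Omega$ twice. This is (b). Contractions do not increase volume, so (c) follows.

By compactness and the same approximation, every state can be steered into $B$ in a bounded number of steps. Given $y\in\Omega$, iterate the covering to write $y=f_w(z)$, where $z\in\Omega$ and $w$ is a concatenation of $q$ contracting words. All of $f_w(B)$ is then within $C\lambda^q$ of $y$. This gives (a). ∎

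For example, consider the damped pendulum with two torques,

$$\ddot\vartheta=-\sin\vartheta-\gamma\dot\vartheta+u,\qquad u\in\{-u_0,u_0\},\quad\gamma,u_0>0,$$

on the cylinder $|\dot\vartheta|\le V$, where $\gamma V>1+u_0$. The hanging position is stable, and the linearizations at both equilibria are controllable. With zero average torque, every trajectory approaches one of the two equilibria. Near the upright one, a small control lowers the energy below its value there, after which the pendulum settles at the hanging position. Proposition 4.11 applies, so Theorem 4.4 covers almost every small perturbation of the finely sampled pendulum, for every Lipschitz reward.

### 4.3 The roles of feedback and of the perturbation

**Example 4.12 (Open-loop VRL fails).** On $\mathbb R/\mathbb Z$, take two actions with zero reward, obtained by finely sampling $\dot x=-\sin(2\pi x)\pm1$. By Proposition 4.11, Assumption 4.2 holds for this system and its small perturbations.

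Add $q$ actions, each with dynamics $x\mapsto qx$. The $i$-th has a Lipschitz reward equal to $1$ within $1/(2q)$ of $i/q$ and to $0$ beyond distance $1/q$. Some action earns $1$ at every state, so $J_T^*=T$ for every perturbation.

For small perturbations, pushing a density forward by one action multiplies its supremum by at most a constant $C$ independent of $q$. If the density is first restricted to the states where that action has positive reward, the factor is at most $C/q$. Hence, for a fixed word of length $T$ and large $q$, the initial states with at least $T/2$ rewarded steps have volume at most

$$(2C)^Tq^{-T/2}\le2^{-T}.$$

The output of open-loop VRL depends on $x_0$ only through $m$ Voronoi cells, so it takes at most $n^m$ values. By the Borel–Cantelli lemma, for every fixed sample and almost every $x_0$, its return is below $T/2$ for all large $T$.

**Example 4.13 (An exceptional system).** On $\mathbb R/\mathbb Z$, let $\psi(x)$ equal $x/2$ on $[0,\frac12]$, $x-\frac14$ on $[\frac12,\frac34]$, and $2x-1$ on $[\frac34,1]$. Take the four actions $\psi+i/4$, $0\le i\le3$, with zero reward. Add the action $x\mapsto2x$ with reward $\min(1,10\|x\|)$.

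Both assumptions hold with $\Omega=\mathcal X$ and $\ell_0=1$. For (a), one step reaches $[0,\frac12]$, the maps $\psi$ and $\psi+\frac14$ contract this interval onto its two halves, and its four images under the maps $\psi+i/4$ cover the circle.

By the ergodic theorem, repeated doubling earns $0.9$ per stage from almost every state. From $0$, however, every reachable state is a dyadic rational. A step with positive reward lowers the exponent of its denominator by one, and any other step raises it by at most two. Thus $g\le2/3$. The first assertion of Theorem 4.4, and the bound (4), therefore fail for this unperturbed system.

Finally, we note one limitation. The second term of (11) depends on how fast $\underline J_k/k$ approaches $g$, and we prove no rate for this convergence. Theorem 4.4 shows that a sample size independent of the horizon exists for each accuracy, but it does not bound that size explicitly.
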